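# Multifractal first passage through a Brownian boundary: a sharp threshold for exact spike timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy integrate-and-fire neuron driven by frozen white noise fires when a Brownian motion first meets a frozen Brownian boundary. This is the critical point of the transition between rate codes and temporal codes proposed by Taillefumier and Magnasco. We determine the fine structure of the first-passage law at this point, for every positive ratio of stimulus to internal noise. The law is almost surely multifractal, and its whole Hausdorff spectrum is the Legendre transform of a moment exponent of the survival probability. Its dimension $D$ falls continuously from $1$ to $1/2$ as the share $\rho$ of the variance due to the stimulus grows from $0$ to $1$. We then show that $D$ governs timing. Let $N$ neurons with independent internal noises receive a known realization of the stimulus, starting at an unknown time, and let their first spikes be recorded without error. If $N(1-D)>1$, the onset can almost surely be recovered exactly. If $N(1-D)<1$ and the onset is an independent random variable with a density, every decoder misses it almost surely. The case of equality is left open. For a weak stimulus the threshold is asymptotically $\pi/\rho$ neurons.

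*Abbreviations:* LIF, leaky integrate-and-fire; OU, Ornstein–Uhlenbeck; PSTH, peristimulus time histogram.

---

Draw one Brownian path, freeze it, and release a second Brownian motion below it. Averaged over both paths, the time at which they first meet has a smooth, elementary density. With the first path frozen, some times become far more likely than others, at every resolution. This conditional law is what an experimenter samples by replaying one noise waveform to a neuron [1].

Taillefumier and Magnasco [2] placed this situation at the critical point of a phase transition. They showed that the first-passage law has a continuous density when the Hölder exponent $H$ of the boundary exceeds $1/2$, and gave heuristic and numerical evidence that it is singular when $H<1/2$. They proposed that the transition separates rate codes from temporal codes. Two questions follow. What is the law at $H=1/2$, where the input is white noise? And what can be read from spikes there that cannot be read from a rate code?

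Earlier work gives part of the answer to the first question. Burdzy and Nualart [3] studied the support of the hitting law of a Brownian boundary. Krylov [4] proved that the law is singular when the internal noise is weak, and Benjamini and Shamov [5] proved singularity for two independent standard Brownian motions. Mallein and Miłoś [6] showed that the probability of avoiding a typical Brownian wall decays with an exponent larger than $1/2$. Krylov [4,7] and Gerencsér [8] bounded the boundary Hölder exponent of the associated stochastic heat equation; its optimal value is stated as unknown in [4, Remark 1.1]. For Hölder-$1/2$ boundaries, singular examples go back to [9], and absolute continuity is now described by a square function [10]. None of these works gives the dimension of the law for a Brownian boundary.

Here we characterize that dimension and the entire multifractal spectrum. We then answer the second question: at the critical point, finitely many noisy spikes determine a time exactly, and the dimension says how many are needed.

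The idea of deriving a multifractal spectrum from moments of a conditional avoidance probability comes from the theory of harmonic measure on planar Brownian paths, due to Cates and Witten, Lawler, and Duplantier (see [11]). Conformal invariance is not available here, and we use Gaussian convexity instead.

## First passage through a Brownian boundary

Let $W$ and $B$ be independent standard Brownian motions. Throughout,
$$L_t=g(t)+\beta B_t,\qquad \tau=\inf\{t\ge0:W_t\ge L_t\},\qquad \mu=\mathbb P(\tau\in\cdot\mid B),$$
where $\beta>0$, $g\in C^1[0,\infty)$ and $g(0)>0$. We regard $\mu$ as a measure on $(0,\infty)$ and put
$$\rho=\frac{\beta^2}{1+\beta^2}.$$

This includes the LIF neuron with leak rate $a$, constant bias, internal noise of amplitude $\sigma_{\rm int}$, and a frozen white-noise stimulus of amplitude $\sigma_{\rm stim}$. Multiplying the voltage by $e^{at}$ and using the clock $(e^{2at}-1)/2a$ turns both noises into Brownian motions. This is the Doob transform used in [2]. It gives $\beta=\sigma_{\rm stim}/\sigma_{\rm int}$, and the first spike occurs at the almost surely finite time $\varphi(\tau)$, where $\varphi(t)=\log(1+2at)/2a$.

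The mass of $\mu$ near a time $t$ depends on the boundary as seen backward from $t$. For a continuous function $b$ and a compact interval $J\subset(0,\infty)$, define the *cost*
$$\Phi(b;J)=-\log \mathbb P\big(W_r\le b(r)\text{ for all }r\in J\big).$$
Extend $B$ to negative times and set
$$b_t(r)=\beta(B_{t-r}-B_t),\qquad F_n(t)=\Phi\big(b_t;[e^{-n},1]\big).$$
For fixed $t$, this has the law of $F_n=\Phi(\beta B;[e^{-n},1])$.

The following heuristic guides the proofs. To fire within $\delta=e^{-n}$ of $t$, the walker must be within about $\sqrt\delta$ of the boundary at time $t$, and must have avoided the boundary before. So the window has mass about $e^{-n/2-F_n(t)}$. The cost is nearly a sum over $n$ scales. There are about $e^n$ windows, so large deviations of that sum do occur, and each rate of deviation produces its own fractal set of times.

## Results

All proofs are in the Appendix. We begin with the exponents, which depend only on $\rho$.

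**Theorem 1 (exponents).** *For $q>-1/\beta^2$ the limit*
$$\Lambda(q)=-\lim_{n\to\infty}\frac1n\log\mathbb E\,e^{-qF_n}$$
*exists and is finite. The function $\Lambda$ is concave and $C^1$, and $\Lambda'$ maps $(-1/\beta^2,\infty)$ onto $(0,\infty)$. The number*
$$D=\tfrac12+\Lambda'(1)$$
*is a continuous, strictly decreasing function of $\rho\in(0,1)$, with limits $1$ and $1/2$ at the two ends. Moreover,*
$$\frac\rho\pi\le 1-D\le\frac\rho\pi+\Big(\frac12-\frac1\pi\Big)\rho^2.\tag{1}$$

The slope $\Lambda'(0)$ is the exponent of [6]. At a positive integer $k$, $\Lambda(k)$ is the exponent for $k$ independent walkers to avoid one Brownian path, known from Brownian pursuit [12]. The classical half-line and wedge exponents give $\Lambda(1)=1/2$ and $\Lambda(2)=\pi/(2\arccos(-\rho))$.

Define
$$f(\alpha)=\inf_{q>-1/\beta^2}\big\{1+q(\alpha-\tfrac12)-\Lambda(q)\big\}.$$
We shall see that $f$ is strictly concave on $(1/2,\infty)$, and that $\{f\ge0\}$ is an interval $[\alpha_-,\alpha_+]$ with $1/2<\alpha_-<D<1<\alpha_+<\infty$. The lower and upper *local dimensions* of $\mu$ at $t$ are the lower and upper limits of
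$$\frac{\log\mu((t-\delta,t+\delta])}{\log\delta}\qquad(\delta\downarrow0).$$
Let $E_\alpha$ be the set of $t>0$ at which both equal $\alpha$.

**Theorem 2 (multifractal spectrum).** *Almost surely, all of the following hold.*

*(a) At every $t>0$, both local dimensions lie in $[\alpha_-,\alpha_+]$.*

*(b) For every $\alpha\in[\alpha_-,\alpha_+]$ and every nonempty open $O\subset(0,\infty)$, the set $E_\alpha\cap O$ is nonempty and has Hausdorff dimension $f(\alpha)$.*

*(c) The measure $\mu$ is carried by $E_D$. In particular, it has exact dimension $D$.*

The Appendix also shows that the PSTH of the LIF neuron, counting all spikes with resets, has the same local dimensions as the law of its first spike. Parts (a) and (b) therefore apply to it.

We now turn to decoding. Assume that $\tau<\infty$ almost surely, and let $\varphi$ be a $C^1$ bijection of $[0,\infty)$ with $\varphi'>0$. Let $\tau_1,\dots,\tau_N$ be the passage times of $N$ independent walkers through the same $L$. The stimulus starts at an unknown time $\Theta$, and we observe
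$$T_i=\Theta+\varphi(\tau_i),\qquad i=1,\dots,N.$$
A *decoder* is a Borel function $\hat\Theta$ of $B$ and $T_1,\dots,T_N$.

**Theorem 3 (threshold for exact timing).** *In this setting:*

*(a) If $N(1-D)>1$, there is a decoder such that, for every value of $\Theta$, $\hat\Theta=\Theta$ almost surely.*

*(b) If $N(1-D)<1$, and $\Theta$ has a density and is independent of all the Brownian motions, then $\mathbb P(\hat\Theta=\Theta)=0$ for every decoder.*

Since $D>1/2$, two neurons never suffice. For each $N\ge3$ there is a unique $\rho_N\in(0,1)$ at which exact timing switches on, and (1) gives
$$\rho_N=\pi/N+O(N^{-2}).$$
When stimulus and noise have equal amplitude, $0.159\le1-D\le0.205$. Seven neurons then suffice, and four do not.

Finally, the left endpoint of the spectrum answers the half-line version of Krylov's question. Given $B$, let $u_t(y)$ be the density of $L_t-W_t$ on the event $\{\tau>t\}$.

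**Corollary 4 (optimal regularity).** *Almost surely, the following hold on every nondegenerate compact interval $K\subset(0,\infty)$. The distribution function of $\mu$ is Hölder continuous of every order below $\alpha_-$ and of no order above it. The quantity*
$$\sup_{t\in K,\ 0<y\le1}y^{-\nu}u_t(y)$$
*is finite for $\nu<2\alpha_--1$ and infinite for $\nu>2\alpha_--1$. Moreover, $\log(2\alpha_--1)\sim-\beta^2/2$ as $\beta\to\infty$.*

Thus Krylov's upper bound on this exponent [4,7] has the correct exponential rate.

## Discussion

Theorem 3 gives an operational meaning to the distinction drawn in [2]. Whenever $\mu$ has a density, as it does for $H>1/2$, the conclusion of part (b) holds for every $N$. No finite population then recovers the onset exactly. At the critical point a finite population does, however strong the internal noise. More noise only raises the number of neurons required.

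The mechanism is a coincidence test. Each spike lies in $E_D$, a set of codimension $1-D$ determined by the stimulus. The decoder slides the observed pattern along the time axis until every spike falls in that set. There is one free parameter and the total codimension is $N(1-D)$, so false matches disappear once this number exceeds one.

The result concerns spike times measured with unlimited precision, in a model with a hard threshold. We do not treat $H<1/2$ or the borderline $N(1-D)=1$. The function $\Lambda$ is defined by a limit, and we have no closed form for $D$.

## Appendix: Proofs

By the Cameron–Martin theorem, the law of $L$ on any bounded interval is equivalent to that of $\ell+\beta B$, where $\ell=g(0)$. Theorem 2, Corollary 4, and the two propositions from which we derive Theorem 3 reduce to almost sure statements on bounded intervals. In proving them we therefore take $L=\ell+\beta B$.

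Constants in almost sure estimates may depend on $B$ and on the time horizon $T$. We often use Lévy's modulus: almost surely, the oscillation of $B$ over subintervals of $[-1,T]$ of length $h\le1/2$ is at most $C\sqrt{h\log(1/h)}$.

### Gaussian Tools

The cost $\Phi(b;J)$ is finite, nonincreasing in $b$, nondecreasing in $J$, and invariant under Brownian scaling. It is convex in $b$ by Prékopa's theorem (see [13]). Increasing functionals of a Gaussian process with nonnegative covariances are positively correlated [14]; we call this *association*. It gives
$$\Phi(b;J\cup J')\le\Phi(b;J)+\Phi(b;J')\tag{2}$$
for adjacent intervals. Write $\|h\|^2=\int h'(r)^2dr$ for absolutely continuous $h$ with $h(0)=0$.

**Lemma 1.** *If $|b-\tilde b|\le h$ on $J$, then*
$$\Big|\sqrt{2\Phi(b;J)}-\sqrt{2\Phi(\tilde b;J)}\Big|\le\|h\|.$$

*Proof.* Suppose $\mathbb P(W\in A)=e^{-z^2/2}$ with $z>\|h\|$. The Cameron–Martin formula and Hölder's inequality give
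$$\mathbb P(W-h\in A)\le\mathbb P(W\in A)^{1-1/p}e^{(p-1)\|h\|^2/2}.$$
For $p=z/\|h\|$ the right side is $e^{-(z-\|h\|)^2/2}$. Apply this with $A=\{w\le b\text{ on }J\}$, then exchange $b$ and $\tilde b$. ∎

On $J=[r_1,r_2]$, a constant $c$ extends to an $h$ of norm $c/\sqrt{r_1}$. The function $c\sqrt r$ extends to one of squared norm $c^2(1+\frac14\log(r_2/r_1))$.

The processes $U_s=e^{s/2}W_{e^{-s}}$ and $V_s=e^{s/2}B_{e^{-s}}$ are stationary OU processes with covariance $e^{-|s-s'|/2}$, and
$$F_n=-\log\mathbb P(U\le\beta V\text{ on }[0,n]\mid V).$$
The next lemma is the checkerboard estimate of Guerra, Rosen and Simon [15].

**Lemma 2.** *Let $Z_1,\dots,Z_k\ge0$ be functions of $U$ on successive intervals separated by gaps of length at least $a$. With $\kappa=\tanh(a/4)$,*
$$\mathbb E\prod_i Z_i\le\prod_i\big(\mathbb EZ_i^{1/\kappa}\big)^\kappa.$$

*Proof.* Put $r=e^{-a/2}$. By Nelson's hypercontractivity theorem, the transition operator across a gap is a contraction from $L^{1+r}$ to $L^{1+1/r}$. Let $\psi_i$ be the conditional mean of $Z_i\cdots Z_k$ given the value of $U$ at the left end of the $i$th interval. Since $1/(1+r)=\kappa+r/(1+r)$, the Markov property and Hölder's inequality give $\|\psi_i\|_{1+r}\le\|Z_i\|_{1/\kappa}\|\psi_{i+1}\|_{1+r}$. Iterate. ∎

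We also need some standard spectral facts. Let $\lambda(c)$ be the lowest Dirichlet eigenvalue of $-\frac12\partial_x^2+\frac x2\partial_x$ on $(-c,\infty)$. Then
$$\mathbb P(U\ge-c\text{ on }[0,n])=e^{-n\lambda(c)+O(1)}.$$
The function $\lambda$ is continuous and strictly decreasing. The eigenfunctions $x$ and $x^2-1$ give $\lambda(0)=1/2$ and $\lambda(-1)=1$. As $c\to\infty$,
$$\lambda(c)\le e^{-(1+o(1))c^2/2},\qquad \lambda(-c)-c^2/8\to\infty.\tag{3}$$
The first bound follows from $\lambda(c)\le-\log\mathbb P(\min_{[0,1]}U\ge-c)$ and the Gaussian tail of the minimum. For the second, conjugate the operator to $-\frac12\partial_x^2+x^2/8-1/4$ and use $x^2\ge c^2+2c(x-c)$. The resulting linear potential has ground energy proportional to $c^{2/3}$.

Let $\lambda_k(c)$ be the lowest eigenvalue on the whole line when the Dirichlet condition is replaced by the potential $k\mathbf 1_{x\le-c}$. Then
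$$\mathbb E\exp\Big(-k\int_0^n\mathbf 1_{V_s\le-c}\,ds\Big)\le e^{-n\lambda_k(c)},\qquad \lambda_k(c)\uparrow\lambda(c)\quad(k\to\infty).\tag{4}$$
We write $\Psi(c)=\mathbb P(U_0>c)$.

### The Moment Exponent

Put $\Lambda_n(q)=-n^{-1}\log\mathbb Ee^{-qF_n}$ for real $n\ge1$.

*Uniform derivative bounds.* First impose the constraint in $F_n$ only on a finite grid. In standard Gaussian coordinates the cost becomes
$$F(z)=-\log\mathbb P(\xi\in\mathcal C+\beta z),$$
where $\xi$ is a standard Gaussian vector and $\mathcal C$ is a convex cone. The Hessian of $F$ is $\beta^2$ times the identity minus a covariance matrix. Together with convexity and Lemma 1, this gives
$$0\le\nabla^2F\le\beta^2\,\mathrm{Id},\qquad|\nabla F|^2\le2\beta^2F.$$

Let $\mathbb P_q$ have density proportional to $e^{-|z|^2/2-qF(z)}$. Its potential has Hessian at least $m_q=\min(1,1+q\beta^2)>0$. The Brascamp–Lieb inequality [13] then gives $\operatorname{Var}_q\psi\le m_q^{-1}\mathbb E_q|\nabla\psi|^2$ for smooth $\psi$. Hence
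$$-\frac d{dq}\mathbb E_qF=\operatorname{Var}_qF\le\frac{2\beta^2}{m_q}\mathbb E_qF.$$
Integrating for $q<0$, and using monotonicity for $q>0$, we get $\mathbb E_qF\le m_q^{-2}\mathbb EF$. Also $\mathbb EF\le\lceil n\rceil\mathbb EF_1$ by (2), and $\mathbb EF_1<\infty$ by Lemma 1.

As the grid is refined, $F$ increases to $F_n$. The Laplace transforms converge, and so
$$0\le\Lambda_n'\le Cm_q^{-2},\qquad0\le-\Lambda_n''\le Cm_q^{-3},\tag{5}$$
with $C$ independent of $n$.

*Existence of the limit.* For $q\ge0$, (2) and association for $V$ show that $n\Lambda_n(q)$ is subadditive. The limit therefore exists.

For $q<0$, place $k$ intervals of length $n$, with gaps $a$, inside $[0,k(n+a)]$. By Lemma 2, the total cost is at least $\kappa$ times the sum of their costs. These costs decrease with $V$, so association gives
$$\mathbb Ee^{-qF_{k(n+a)}}\ge\big(\mathbb Ee^{-\kappa qF_n}\big)^k.$$
Thus $\limsup_M\Lambda_M(q)\le\liminf_n\Lambda_n(\kappa q)$. Letting $a\to\infty$ and using (5) proves convergence.

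By (5), $\Lambda$ is concave and $C^1$, and $\Lambda_n'\to\Lambda'$.

*Behaviour at the ends.* Restricting to the event that $V\ge c$ on $[0,n]$ gives
$$\Lambda(q)\le\lambda(-c)+q\lambda(\beta c),\qquad q\ge0.\tag{6}$$
Hence $\Lambda'(q)\to0$ as $q\to\infty$. Applying Lemma 2 at integer times, first to $U$ and then to $V$, gives
$$\Lambda(q)\ge-\tanh(\tfrac14)\log\mathbb E\big(1-\Psi(\beta V_0)\big)^q.$$
So $\Lambda(q)\to\infty$, and concavity forces $\Lambda'>0$ everywhere.

For the other end, shift $V$ by $-c$. The shifted law has relative entropy $c^2(1+n/4)/2$. By convexity and the symmetry of $V$, its mean cost is at least the cost of the constant path $V\equiv-c$. The entropy inequality therefore gives
$$-\Lambda(q)\ge|q|\lambda(-\beta c)-c^2/8,\qquad q<0.$$
Let $q\downarrow-1/\beta^2$ and then $c\to\infty$. By (3), $\Lambda(q)\to-\infty$, so $\Lambda'(q)\to\infty$. This proves the assertions about $\Lambda$ in Theorem 1.

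*Large deviations.* Put
$$I(x)=\sup_q\{\Lambda(q)-qx\},\qquad x_0=\Lambda'(0),\qquad x_1=\Lambda'(1).$$
By the above, $I$ is finite and strictly convex on $(0,\infty)$, vanishes at $x_0$, and tends to infinity at both ends. Since $\Lambda$ is differentiable and steep, the Gärtner–Ellis theorem [16] applies:
$$\begin{aligned}\mathbb P(F_n\le xn)&=e^{-nI(x)+o(n)}&&(0<x\le x_0),\\ \mathbb P(F_n\ge xn)&=e^{-nI(x)+o(n)}&&(x\ge x_0).\end{aligned}\tag{7}$$
Write $\{I\le1\}=[x_-,x_+]$. Then
$$f(\tfrac12+x)=1-I(x),\qquad\alpha_\pm=\tfrac12+x_\pm,\qquad I(x_1)=\Lambda(1)-x_1=1-D.$$
Concavity also gives $x_0\ge\Lambda(1)=1/2$, so $\alpha_+>1$.

### The Dimension as an Entropy Rate

Let $\delta=e^{-n}$ and $X=(\beta B-W)/\sqrt{1+\beta^2}$. Then $B=\sqrt\rho\,X+\sqrt{1-\rho}\,X'$, where $X$ and $X'$ are independent standard Brownian motions. Let $A=\{X\ge0\text{ on }[\delta,1]\}$, so that $\mathbb P(A)=\pi^{-1}\arcsin\sqrt\delta$.

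Given $A$, the law of $B$ has density $e^{-F_n}/\mathbb P(A)$ with respect to Wiener measure. Its relative entropy $h_n(\rho)$ therefore satisfies
$$h_n(\rho)/n=\Lambda_n(1)-\Lambda_n'(1)\longrightarrow1-D.$$

We first compute the mean $m(r)=\mathbb E[X_r\mid A]$. For $r>\delta$, the conditioned process has drift $\partial_x\log\mathbb P(|X_{1-r}|\le x)$. The derivative of this probability is twice the heat kernel. Averaging the drift therefore gives $\sqrt{2/\pi}/\mathbb P(A)$ times the probability that a standard Brownian bridge is positive on $[\delta,r]$. That is,
$$m'(r)=\sqrt{\frac2\pi}\;\frac{\arcsin\sqrt{\delta(1-r)/(r(1-\delta))}}{\arcsin\sqrt\delta}.$$
On $[0,\delta]$ the mean is linear, with $m(\delta)=O(\sqrt\delta)$. Since $\arcsin^2z=z^2+O(z^4)$, we obtain $\|m\|^2=2n/\pi+O(1)$.

We use the following result.

**Theorem** (Fathi, Indrei and Ledoux [17]). *Let a probability measure on $\mathbb R^d$ have mean $v$ and satisfy the Poincaré inequality with constant $1$. Let $h$ and $\mathcal J$ be its entropy and Fisher information relative to the standard Gaussian. Then $h-|v|^2/2\le(\mathcal J-|v|^2)/4$.*

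It is stated there for $v=0$; translation gives this form.

Work again on a finite grid. The conditional law of $B$ is then $\mathbb P_1$, which has Poincaré constant at most $1$ and mean $\sqrt\rho\,m$. As $\rho=e^{-2s}$ varies, this law follows the OU flow in $s$. Hence $\rho h_n'(\rho)=\mathcal J/2$, and $h_n$ is convex in $s$.

Put $k(\rho)=h_n(\rho)-\rho\|m\|^2/2$. This is the entropy of the centred law, so $k\ge0$. The quoted theorem says that $2k\le\rho k'$. Thus $k(\rho)/\rho^2$ is nondecreasing, and it is at most $-\log\mathbb P(A)-\|m\|^2/2$.

These conclusions survive refinement of the grid, because the densities converge boundedly. Dividing by $n$ and letting $n\to\infty$ gives
$$1-D=\frac\rho\pi+c(\rho)\rho^2,\qquad c\text{ nondecreasing},\quad0\le c\le\frac12-\frac1\pi.$$
This proves (1) and strict monotonicity. Convexity in $s$ gives continuity.

It remains to let $\rho\to1$. For $c>0$ and $s\le n$, we have $\mathbb P(V_s\le-c\mid A)\le\Psi(c/\sqrt{1-\rho})$. The entropy inequality and (4) give, for every $k>0$,
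$$1-D\ge\lambda_k(c)-k\Psi\big(c/\sqrt{1-\rho}\big).$$
Let $\rho\to1$, then $k\to\infty$, then $c\to0$. With (1), this yields $D\to1/2$ and completes the proof of Theorem 1. ∎

### Local Dimension and the Backward Cost

From now on $n$ is a large integer. Put $\delta=e^{-n}$, $J_n(t)=(t-\delta,t+\delta]$ and
$$G_n(t)=\Phi\big(b_t;[n^2\delta,1]\big)=F_{n-2\log n}(t).$$
Lévy's modulus and Lemma 1 show that almost surely, for large $n$,
$$\big|\sqrt{2G_n(t)}-\sqrt{2G_n(t')}\big|\le1\qquad(t,t'\in[0,T],\ |t-t'|\le\delta).\tag{8}$$

**Lemma 3.** *Almost surely, for every $t>0$, every $\varepsilon\in(0,1)$ and all large $n$,*
$$\mu(J_n(t))\le Cn\,e^{-n/2-(1-\varepsilon)G_n(t)}+Ce^{-cn^2},\tag{9}$$
$$\mu(J_n(t))\ge c\,e^{-n/2-(1+2\varepsilon)F_n(t)}.\tag{10}$$
*Estimate (9) is locally uniform in $t$. Consequently, the lower and upper local dimensions at $t$ are $\frac12+\liminf F_n(t)/n$ and $\frac12+\limsup F_n(t)/n$.*

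*Proof.* Freeze $B$. The process $\hat W_r=W_{t-r}-W_t$ is a Brownian motion on $[0,t]$. With $Y=L_t-W_t=L_t+\hat W_t$,
$$L_{t-r}-W_{t-r}=Y+b_t(r)-\hat W_r.\tag{11}$$

*Upper bound.* Let $t\in[t_0,T]$ and $\eta=\min(1,t_0/2)$. Given $\hat W$ up to time $\eta$, the variable $Y$ has a bounded density. By (11), its density at $y$ on the event $\{\tau>t-\delta\}$ is at most
$$C\exp\big(-\Phi(b_t+y;[n^2\delta,\eta])\big)\le C'e^{-(1-\varepsilon)G_n(t)}\qquad(|y|\le n\sqrt\delta).\tag{12}$$
Here Lemma 1 removes $y$, and (2) restores the interval $[\eta,1]$ at bounded cost.

If $\tau\in J_n(t)$, then either $|Y|\le n\sqrt\delta$ or, by Lévy's modulus for $B$, the walker oscillates by more than $n\sqrt\delta/2$ on $J_n(t)$. The latter event has probability at most $Ce^{-cn^2}$. This proves (9).

*Lower bound.* By (11), $\tau\in J_n(t)$ whenever $Y\in[-\sqrt\delta,0]$ and $\hat W\le b_t-2\sqrt\delta$ on $[\delta,t]$. The first event has probability at least $c\sqrt\delta$. Given $Y$, the process $\hat W$ is a bridge, and lowering its endpoint only helps. It therefore suffices to bound the second event under the bridge law $\mathbb P^{\rm br}$ with $Y=0$.

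Fix a small $\eta>0$ and split $[\delta,t]$ at $\eta$, using association for the bridge. The factor for $[\eta,t]$ is bounded below as $\delta\to0$, because the endpoint $b_t(t)-\ell$ lies strictly below $b_t(t)$.

On $[0,\eta]$, the density $Z$ of the bridge with respect to Wiener measure is a Gaussian function of $\hat W_\eta$. It satisfies $\mathbb EZ^{-1/\varepsilon}<\infty$ once $\eta<\varepsilon(t-\eta)$. Hölder's inequality then gives $\mathbb P^{\rm br}(A')\ge c\,\mathbb P(A')^{1+\varepsilon}$ for every event $A'$ determined by time $\eta$. Lemma 1 removes the shift $2\sqrt\delta$ and yields (10).

Finally, $F_n(t)$ is monotone in $n$, so $F_n(t)/n$ and $G_n(t)/n$ have the same lower and upper limits. ∎

*Resets.* Suppose that after a spike at time $s$ the gap to the boundary restarts from a positive continuous function of $s$, as it does for the LIF neuron. Let $\mu^*$ be the mean spike-count measure given $B$. It is locally finite, since on a bounded horizon each interspike interval exceeds some fixed length with conditional probability at least $1/2$. We have $\mu^*=\mu+\int\mu_s\,\mu^*(ds)$, where $\mu_s$ is the law of the next spike after a reset at $s$. In particular, (10) holds for $\mu^*$.

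If $s>t-2n^{-2}$, then $\mu_s(J_n(t))\le Ce^{-cn^2}$. For earlier $s$, the proof of (9) applies to $\mu_s$ with $\eta=n^{-2}$, and loses a factor $Cn\exp F_{2\log n}(t)$. This factor is $e^{o(n)}$, because $F_m(t)=O(m^2)$ by (2), Lemma 1 and Lévy's modulus. So $\mu^*$ and $\mu$ have the same local dimensions at every time.

### Upper Bounds and Exact Dimension

Fix $0<x<x'<x_0$. By (7), the expected number of points of $e^{-n}\mathbb Z\cap[0,T]$ at which $G_n\le x'n$ is $e^{n(1-I(x'))+o(n)}$. By (8), every $t\le T$ with $\liminf G_n(t)/n\le x$ lies within $e^{-n}$ of such a point for infinitely many $n$.

If $I(x')\le1$, these $t$ therefore form a set of dimension at most $1-I(x')$. If $I(x')>1$, Borel–Cantelli shows that there are no such grid points for large $n$. The same argument applies to the upper tail.

Taking rational parameters and using Lemma 3, we get $\dim E_\alpha\le f(\alpha)$ for all $\alpha\in[\alpha_-,\alpha_+]$ simultaneously. We also get, uniformly in $t\le T$,
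$$(x_--o(1))n\le G_n(t)\le(x_++o(1))n.\tag{13}$$
This proves Theorem 2(a).

For part (c), fix $\varepsilon>0$. For small $s>0$,
$$\mathbb E\big[e^{-qG_n};\,G_n>(x_1+\varepsilon)n\big]\le e^{-n(\Lambda(q-s)+s(x_1+\varepsilon))+o(n)}.$$
Since $\Lambda(1)=1/2$ and $\Lambda'(1)=x_1$, the rate exceeds $1/2$ when $q=1$ and $s$ is small. It still does for $q<1$ close to $1$. The event $G_n<(x_1-\varepsilon)n$ is handled in the same way, with $q+s$ in place of $q-s$.

Now sum (9), with this $q$, over the grid points of $[t_0,T]$ at which $|G_n/n-x_1|>\varepsilon$. Together with (8), this gives
$$\sum_n\mu\{t\in[t_0,T]:|G_n(t)/n-x_1|>2\varepsilon\}<\infty\quad\text{almost surely}.$$
Borel–Cantelli and Lemma 3 prove Theorem 2(c).

### Construction of Exceptional Times

We now prove the lower bound in Theorem 2(b). We select nested intervals by the cost of the boundary just before them. To make the selections independent, each test ignores the increments that later tests will use.

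*The tree.* Put
$$\delta_j=2^{-j(j-1)/2},\qquad w_j=\log(\delta_j/\delta_{j+1})=j\log2,\qquad R=R_j=j^6.$$
An interval of level $j$ is $Q=[a,a+\delta_j]$ with $a\in\delta_j\mathbb Z$. Its *children* are the intervals $[a',a'+\delta_{j+1}]$ for which $d=a'-a$ is a multiple of $R\delta_{j+1}$ in $[\delta_j/2,\delta_j)$. There are $e^{w_j-o(j)}$ of them.

The *reduced path* of $Q$ is obtained from $B$ on $Q$ by setting its increments on the children to zero. Distinct intervals of a tree grown from disjoint roots have independent reduced paths, because these paths use disjoint sets of times.

For a child with left endpoint $a'$, let $\tilde b_{a'}$ be $b_{a'}$ computed from the reduced path of its parent. On $[0,d]$, the difference $b_{a'}(u)-\tilde b_{a'}(u)$ is a time-changed Brownian motion. It vanishes for $u\le\delta_{j+1}$ and has variance at most $\beta^2u/R$. A maximal inequality on each of $j$ dyadic ranges shows that
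$$|b_{a'}(u)-\tilde b_{a'}(u)|\le\sqrt u/j\qquad(0\le u\le d)\tag{14}$$
fails with probability at most $Cje^{-cj^4}$. There are only $e^{O(j^2)}$ children in $[0,T]$. So almost surely (14) holds for all of them once $j$ is large.

*The tests.* Attach to each child the two costs
$$\Phi^{\rm in}=\Phi\big(b_{a'};[R\delta_{j+1},d]\big)\le\Phi^{\rm out}=\Phi\big(b_{a'};[\delta_{j+1}/R,d]\big).$$
Each has the law of $F_m$ for some $m=w_j+O(\log j)$. Call the child *$(x,\varepsilon)$-good* if both costs, computed with $\tilde b_{a'}$ in place of $b_{a'}$, lie within $\varepsilon w_j$ of $xw_j$. Under (14), this replacement changes $\sqrt{2\Phi}$ by at most $1$, by Lemma 1.

Fix $x,\varepsilon>0$. If $x\le x_0$, both true costs lie in $[(x-\varepsilon/2)w_j,\,xw_j]$ with probability at least
$$\mathbb P(\Phi^{\rm out}\le xw_j)-\mathbb P\big(\Phi^{\rm in}<(x-\varepsilon/2)w_j\big)=e^{-w_jI(x)+o(j)}.$$
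We used (7) and the strict monotonicity of $I$ on $(0,x_0]$. If $x>x_0$, use instead $\mathbb P(\Phi^{\rm in}\ge xw_j)-\mathbb P(\Phi^{\rm out}>(x+\varepsilon/2)w_j)$. The failure probability of (14) is negligible in comparison. Hence the mean number of good children of an interval is at least $e^{w_j(1-I(x))-o(j)}$.

Choose integers $l_j\to\infty$ with $l_j\le\sqrt j$, and put
$$\mathcal X_j=\{x\in l_j^{-1}\mathbb Z:I(x)\le1-2/l_j\}.$$
If $l_j$ grows slowly enough, then for large $j$ and every $x\in\mathcal X_j$, the mean number of $(x,1/l_j)$-good children is at least
$$\theta_j(x)=e^{w_j(1-I(x)-1/l_j)}\ge e^{w_j/l_j}\ge 32.$$
Every point of $[x_-,x_+]$, including the endpoints, is the limit of a sequence $\xi_j\in\mathcal X_j$.

*Selection.* A *cluster* of level $j$ is a set of $8^j$ disjoint intervals of that level. Fix an open interval $O$ with rational endpoints, a large $j_0$, and one cluster of level $j_0$ inside $O$.

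Given a sequence $\xi_j\in\mathcal X_j$, proceed recursively. If the members of a level-$j$ cluster have at least $8^j\theta_j(\xi_j)/2$ children that are $(\xi_j,1/l_j)$-good, form $\lfloor\theta_j(\xi_j)/16\rfloor$ disjoint new clusters from them, from left to right. Otherwise the construction fails.

A level-$j$ cluster is determined by the reduced paths of earlier levels. Given those paths, the numbers of good children of its members are independent, lie in $[0,2^j]$, and have mean at least $\theta_j(\xi_j)$. By Hoeffding's inequality, the cluster fails with probability at most $\exp(-2^{j-1})$.

There are $e^{O(j^2)}$ choices of $(\xi_{j_0},\dots,\xi_j)$ and of a cluster. The probability that the construction fails for some sequence thus tends to zero as $j_0\to\infty$. Almost surely, for some $j_0$, it succeeds for all sequences at once.

Fix a sequence $\xi_j\to x$. Each infinite branch of clusters defines a nonempty compact set. Push the uniform measure on branches forward by taking the leftmost point of that set. A level-$k$ interval belongs to at most one cluster, so its mass is at most
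$$\prod_{j_0\le j<k}\lfloor\theta_j(\xi_j)/16\rfloor^{-1}=\delta_k^{\,1-I(x)-o(1)}.$$
Since $\log\delta_{k+1}/\log\delta_k\to1$, the mass distribution principle shows that the points obtained form a nonempty set of dimension at least $1-I(x)$.

*The cost at a selected point.* It remains to show that $F_n(t)/n\to x$ at every such point $t$. Let $a_j$ be the left endpoint of its level-$j$ interval, and put $r_j=t-a_j$ and $d_j=a_{j+1}-a_j$. Both $r_j$ and $d_j$ lie in $[\delta_j/2,\delta_j]$. By (14), the true costs of the child at $a_{j+1}$ are both $(x+o(1))w_j$. Also
$$b_t(r_{j+1}+u)=b_t(r_{j+1})+b_{a_{j+1}}(u)\qquad(0\le u\le d_j).$$
The corresponding pieces $W^j_u=W_{r_{j+1}+u}-W_{r_{j+1}}$ of the walker are independent.

For an upper bound on the cost, let $A_j$ be the event that $b_{a_{j+1}}-W^j$ is at least $-\sqrt{\delta_{j+1}}$ on $[0,d_j]$ and at least $2\sqrt{\delta_j}$ at $d_j$. On $[0,\delta_{j+1}/R]$, the first requirement has probability at least $1/2$ for large $j$, by Lévy's modulus. On the rest of the interval it suffices that
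$$W^j_u\le b_{a_{j+1}}(u)-2\sqrt{\delta_j}\,u/d_j.$$
The linear term has norm less than $3$. Association and Lemma 1 give $\mathbb P(A_j)\ge e^{-(x+o(1))w_j}$.

Fix a large $j_1$, and suppose that $W_{r_{k+1}}\le0$ and that $A_{j_1},\dots,A_k$ all occur. By Lévy's modulus, the gap $b_t-W$ is at least $-\sqrt{\delta_k}$ at $r_{k+1}$. It is therefore at least $\sqrt{\delta_k}$ at $r_k$, and by induction it stays nonnegative on $[r_k,r_{j_1}]$. Independence and (2) give
$$\Phi(b_t;[r_k,1])\le(x+o(1))\log(1/\delta_k).$$

For the lower bound, consider the levels $k^{3/4}\le j<k$. Outside an event of probability at most $2ke^{-k^3/2}$, we have $|W_{r_{j+1}}|\le j^2\sqrt{\delta_{j+1}}$ at all these levels. If in addition $W\le b_t$ on $[r_k,1]$, Lévy's modulus gives
$$W^j\le b_{a_{j+1}}+2j^2\sqrt{\delta_{j+1}}\quad\text{on }[R\delta_{j+1},d_j].$$
The added constant has norm $2/j$. By Lemma 1, these independent events have probabilities $e^{-(x+o(1))w_j}$. The omitted levels have total weight $O(k^{3/2})$, while $\log(1/\delta_k)$ has order $k^2$. Hence
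$$\Phi(b_t;[r_k,1])\ge(x-o(1))\log(1/\delta_k).$$

By monotonicity, $F_n(t)/n\to x$. Lemma 3 gives $t\in E_{1/2+x}$, which completes the proof of Theorem 2. ∎

### Optimal Regularity

Estimates (9) and (13) give Hölder continuity of every order below $\alpha_-$. No higher order is possible, because $E_{\alpha_-}$ is dense.

Similarly, (12) and (13) give $u_t(y)\le Cy^\nu$ on $K$ for $\nu<2x_-=2\alpha_--1$. Conversely, suppose this bound holds on $K$ for some $\nu>0$. For $t$ interior to $K$, the oscillation argument in Lemma 3 gives
$$\mu(J_n(t))\le\int_0^{n\sqrt\delta}u_{t-\delta}(y)\,dy+Ce^{-cn^2}\le\delta^{(1+\nu)/2-o(1)}.$$
Taking $t\in E_{\alpha_-}$ yields $\nu\le2\alpha_--1$.

For the asymptotics, note that $x_-=\sup_{q>0}(\Lambda(q)-1)/q$. By (6) with $c=1$, and then (3),
$$x_-\le\lambda(\beta)\le e^{-(1+o(1))\beta^2/2}.$$

In the other direction, fix $c>1$. A unit interval on which $\min V\le c$ has cost at least $\Psi(\beta c)$. Apply Lemma 2 to the even or to the odd unit intervals. With $\kappa=\tanh(1/4)$, this gives
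$$F_n\ge\frac\kappa2\,\Psi(\beta c)\int_0^n\mathbf 1_{V_s\le c}\,ds.$$
Since $\lambda(-c)>1$, we can choose $k$ and $\eta>0$, independent of $\beta$, with $\lambda_k(-c)-k\eta>1$. By (4), the probability that the integral is at most $\eta n$ decays at a rate greater than $1$. Comparison with (7) gives $x_-\ge\kappa\eta\Psi(\beta c)/2$. Letting $\beta\to\infty$ and then $c\downarrow1$ proves Corollary 4. ∎

### Exact Timing Above the Threshold

Both halves of Theorem 3 use a localization of $\mu$. Start a walker at time $s>0$, with its distance below the boundary distributed according to Lebesgue measure on $(0,\infty)$. Let $\nu_s$ be the resulting measure of passage times, given $B$. Thus
$$\nu_s((s,t])=\mathbb E\Big[\max_{s\le v\le t}\big(W_v-W_s-L_v+L_s\big)\,\Big|\,B\Big].$$
This measure has no atoms, and its restriction to $(s,t]$ depends only on the increments of $B$ in $[s,t]$. Its mean is absolutely continuous, since $\mathbb E\nu_s((s,t])=C\sqrt{t-s}$. As $W_s$ has a bounded density,
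$$\mu\le(2\pi s)^{-1/2}\nu_s\quad\text{on }(s,\infty).\tag{15}$$

By Lemma 3, we may identify $E_D$ with $\{t:G_n(t)/n\to x_1\}$. By (2), whether $t$ belongs to this set depends only on the increments of $B$ in an arbitrarily small neighbourhood of $t$. Write $t^\theta=\varphi^{-1}(\varphi(t)+\theta)$ whenever this is defined and positive.

**Proposition 5.** *Suppose $N(1-D)>1$. Almost surely, for $\mu^{\otimes N}$-almost every $(t_1,\dots,t_N)$, there is no $\theta\ne0$ such that $t_i^\theta\in E_D$ for all $i$.*

*Proof.* Since $\mu$ has no atoms, we may take the $t_i$ distinct.

First consider shifts for which all $2N$ points $t_i,t_i^\theta$ are distinct. These points lie in the interiors of disjoint compact intervals $K_i,K_i'\subset(0,\infty)$ with rational endpoints. Fix one of the countably many such families.

Dominate $\mu$ on each $K_i$ by (15), with $s$ the left endpoint of $K_i$. The dominating measures are independent of one another and of the increments of $B$ on the $K_i'$, and their means are absolutely continuous. By Fubini's theorem, it suffices to prove for deterministic $t_1,\dots,t_N$ that
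$$\mathbb P\big(\exists\theta:\ t_i^\theta\in E_D\cap\operatorname{int}K_i'\text{ for all }i\big)=0.\tag{16}$$

Since $I(x_1)=1-D>0$, we have $x_1<x_0$. Choose $x\in(x_1,x_0)$ with $NI(x)>1$. The shifts with $t_i^\theta\in K_i'$ for all $i$ form a compact interval. It contains a net of $O(e^n)$ values that approximates all the $t_i^\theta$ to within $e^{-n}$. On the event in (16), estimate (8) shows that for every large $n$, some $\theta$ in the net satisfies $G_n(t_i^\theta)\le xn$ for all $i$.

Fix $\eta<1$ smaller than the distances between the $K_i'$. Restricting each cost to $[n^2e^{-n},\eta]$ decreases it and makes the $N$ costs independent. By (7), the probability that such a net point exists is at most $e^{n(1-NI(x))+o(n)}$. This tends to zero, which proves (16).

The remaining shifts are $\theta=\varphi(t_j)-\varphi(t_i)$ with $i\ne j$. Let $t_k$ be the largest of the $t$'s if $\theta>0$, and the smallest if $\theta<0$. Then $t_k^\theta$ differs from all of $t_1,\dots,t_N$. The same localization reduces the claim to the fact that a deterministic time almost surely lies outside $E_D$. This follows from (7), since $x_1\ne x_0$. ∎

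By Theorem 2(c) and Proposition 5, almost surely $\varphi(\tau_1)$ is the unique $v$ such that $v+T_i-T_1\in\varphi(E_D)$ for all $i$. This condition is jointly Borel. Measurable selection, followed by a change on a null set, expresses $\varphi(\tau_1)$ as a Borel function of $B$ and the differences $T_i-T_1$. These differences do not depend on $\Theta$. Subtracting that function from $T_1$ gives the decoder of Theorem 3(a). ∎

### No Exact Timing Below the Threshold

Let $\mathbf 1=(1,\dots,1)$. Call a Borel set in $\mathbb R^N$ *thin* if it meets every line parallel to $\mathbf 1$ in at most countably many points.

**Proposition 6.** *Suppose $N(1-D)<1$. Almost surely, $(\varphi_*\mu)^{\otimes N}$ vanishes on every thin set.*

*Proof.* For $N=1$ this says that $\mu$ has no atoms. For $N\ge2$, choose $a\in(1/2,D)$ with $N(1-a)<1$.

*Truncation.* For the walker that defines $\nu_s$, let $S_t(dy)$ be the measure, given $B$, of its distance to the boundary at time $t$ on the event of survival. Time reversal as in (11) gives
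$$S_t(dy)=\mathbb P\big(\hat W_r<y+b_t(r)\text{ for }0\le r\le t-s\mid B\big)\,dy.$$
Let $t\in E_D$ with $t>s$. Keep only the constraints with $r\ge y^2$, and apply Lemma 1 and (2). This gives $S_t((0,y])\le y^{2D-o(1)}$ as $y\to0$. We also have $S_t((0,y])\le y$ for every $y$. So $E_D\cap(s,\infty)$ is covered by the sets
$$\Gamma_{s,M}=\{t>s:S_t((0,y])\le My^{2a}\text{ for all }y>0\},\qquad M\in\mathbb N.$$
Each is progressively measurable with respect to the increments of $B$ after time $s$.

*Pair correlation.* Fix $K=[s,s']$, and let $\omega$ be the image under $\varphi$ of $\nu_s$ restricted to $K\cap\Gamma_{s,M}$. We claim that
$$\mathbb E\,(\omega\otimes\omega)\{(v,v'):v'-v\in du\}\le C|u|^{a-1}du.\tag{17}$$

Run two independent walkers. Apply the strong Markov property, to both walkers and $B$, at the passage time $t$ of the first. If the second survives at distance $y$, its remaining passage time has density
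$$\frac{y}{\sqrt{2\pi(1+\beta^2)u^3}}\exp\Big(-\frac{y^2}{2(1+\beta^2)u}\Big)\le\frac Cu\,e^{-cy^2/u}.$$
Whether $t\in\Gamma_{s,M}$ is known at time $t$. On that event, the integral of the right side against $S_t(dy)$ is at most $CMu^{a-1}$.

Now integrate over the first passage time, using $\mathbb E\nu_s(K)<\infty$. The opposite order of passage is symmetric, and the diagonal has no mass. Since $\varphi'$ is bounded above and below on $K$, (17) follows.

*Slicing.* By (15) and Theorem 2(c), it suffices to treat countably many products $\Omega=\omega_1\otimes\dots\otimes\omega_N$, where the $\omega_i$ are built as above on disjoint intervals. These factors are independent. We follow the $L^2$ method of the classical projection and slicing theorems [18].

Use the coordinates $v=v_1$ and $z=(v_2-v_1,\dots,v_N-v_1)$, and put
$$\mathcal E(\eta)=\liminf_{\epsilon\to0}\ \epsilon^{1-N}(\Omega\otimes\Omega)\{|v-v'|\le\eta,\ |z-z'|_\infty\le\epsilon\},$$
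with $\epsilon$ running through the powers of $1/2$. We have $\int_{u-\epsilon}^{u+\epsilon}|y|^{a-1}dy\le C\epsilon|u|^{a-1}$. So independence, (17) and Fatou's lemma give
$$\mathbb E\,\mathcal E(\eta)\le C\int_{-\eta}^\eta|u|^{-N(1-a)}du.$$
Since $\mathcal E$ is monotone, it is almost surely finite and tends to $0$ with $\eta$.

Partition the $v$-axis into dyadic intervals $\Delta$ of length $\eta$. Average the $z$-marginal of $\Omega$ restricted to $\{v\in\Delta\}$ over cubes of side $\epsilon$, and let $\epsilon\to0$. Weak compactness in $L^2$ shows that these marginals have densities $p_\Delta$, with $\sum_\Delta\|p_\Delta\|_2^2\le\mathcal E(\eta)$.

We may thus disintegrate $\Omega=\int\Omega_z\,dz$, with $\Omega_z(\Delta)=p_\Delta(z)$ for almost every $z$. Then
$$\int\sum_v\Omega_z(\{v\})^2\,dz\le\mathcal E(\eta)\longrightarrow0.$$
So almost every $\Omega_z$ has no atoms, and $\Omega$ vanishes on thin sets. ∎

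To prove Theorem 3(b), fix $B$ and a decoder. Let $\mathcal S$ be the Borel set of $\mathbf v\in\mathbb R^N$ for which $\{\theta:\hat\Theta(\mathbf v+\theta\mathbf 1)=\theta\}$ has positive Lebesgue measure. If $\mathbf v+u\mathbf 1\in\mathcal S$, then
$$\{y:y-\hat\Theta(\mathbf v+y\mathbf 1)=u\}$$
has positive measure. These sets are disjoint for distinct $u$, so $\mathcal S$ is thin.

By Proposition 6, the vector $(\varphi(\tau_i))_{i\le N}$ almost surely lies outside $\mathcal S$. Since $\Theta$ is independent and has a density, $\mathbb P(\hat\Theta=\Theta)=0$. ∎

Thin sets are Lebesgue null. The last argument therefore applies for every $N$ whenever $\mu$ has a density, as stated in the Discussion.

## References

1. Mainen ZF, Sejnowski TJ (1995) Reliability of spike timing in neocortical neurons. *Science* 268:1503–1506.
2. Taillefumier T, Magnasco MO (2012) A phase transition in the first passage of a Brownian process through a fluctuating boundary: implications for neural coding. arXiv:1206.6129.
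3. Burdzy K, Nualart D (2002) Brownian motion reflected on Brownian motion. *Probab Theory Relat Fields* 122:471–493.
4. Krylov NV (2013) On singularity as a function of time of a conditional distribution of an exit time. arXiv:1306.3934.
5. Benjamini I, Shamov A (2016) Where does a random process hit a fractal barrier? arXiv:1608.00505.
6. Mallein B, Miłoś P (2015) Brownian motion and random walk above quenched random wall. arXiv:1507.08578.
7. Krylov NV (2003) Brownian trajectory is a regular lateral boundary for the heat equation. *SIAM J Math Anal* 34:1167–1182.
8. Gerencsér M (2017) Boundary regularity of stochastic PDEs. arXiv:1705.05364.
9. Kaufman R, Wu J-M (1980) Singularity of parabolic measures. *Compositio Math* 40:243–250.
10. Bortz S, Egert M, Ferris S, Saari O (2026) The parabolic Dini-β condition and absolute continuity of surface and caloric measure. arXiv:2608.23240.
11. Duplantier B (2002) Higher conformal multifractality. arXiv:cond-mat/0207743.
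12. Li WV, Shao Q-M (2001) Capture time of Brownian pursuits. *Probab Theory Relat Fields* 121:30–48.
13. Brascamp HJ, Lieb EH (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J Funct Anal* 22:366–389.
14. Pitt LD (1982) Positively correlated normal variables are associated. *Ann Probab* 10:496–499.
15. Guerra F, Rosen L, Simon B (1975) The $P(\phi)_2$ Euclidean quantum field theory as classical statistical mechanics. *Ann of Math* 101:111–259.
16. Dembo A, Zeitouni O (1998) *Large Deviations Techniques and Applications* (Springer), 2nd Ed, Theorem 2.3.6.
17. Fathi M, Indrei E, Ledoux M (2016) Quantitative logarithmic Sobolev inequalities and stability estimates. *Discrete Contin Dyn Syst* 36:6835–6853.
18. Mattila P (1995) *Geometry of Sets and Measures in Euclidean Spaces* (Cambridge Univ Press), Chapters 9–10.
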